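\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\ii}{\mathrm i}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\Exc}{Exc}

\title{Infinitely fine mixtures in optimal designs with a perimeter penalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A perimeter penalization is added to two-phase optimal design problems in order to exclude infinitely fine mixtures. We ask whether it excludes them at every point, and show that it need not when the materials are not well-ordered. For the energy
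\[
A\ \mapsto\ \int_\Omega f\cdot w_A\,dx+\Per(A;\overline\Omega),\qquad -\operatorname{div}(\sigma_A\nabla w_A)=f,
\]
of a planar elliptic system, we construct two constant positive definite tensors and an open set of loads for which every minimizer has an interior point of infinite perimeter density. The blow-ups at this point converge to a composite of concentric layers, whose volume fraction can be any number in $(0,1)$ other than $1/2$.
\end{abstract}

\maketitle

\section{Introduction}

Optimal design problems for two materials often have no classical solution. Minimizing sequences mix the materials on ever smaller scales and converge to a composite, as described by the relaxation theory of Kohn and Strang \cite{KS}. Ambrosio and Buttazzo \cite{AB} and Lin \cite{Lin} restored existence by charging for the area of the interface. An optimal design is then a set of finite perimeter. Finiteness of the total perimeter, however, says nothing about a given point, and leaves the following question.

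\medskip
\emph{Can a perimeter-penalized optimal design turn into a composite when it is magnified about an interior point?}
\medskip

If one material is better than the other, the answer is no: filling a ball with the better material bounds the perimeter in that ball. The question acquires content in the setting of Arroyo-Rabasa \cite{AR}, where the materials need not be comparable. We show that there the answer is yes.

\subsection{Statement of the problem}
Let $\Omega\subset\R^N$ be a bounded Lipschitz domain, let $f\in L^\infty(\Omega;\R^d)$, and let $\sigma_1,\sigma_2$ be symmetric positive definite tensors on $\R^{d\times N}$. For a Borel set $A$, let $\sigma_A$ equal $\sigma_1$ on $A$ and $\sigma_2$ elsewhere, and let $w_A\in H^1_0(\Omega;\R^d)$ solve $-\operatorname{div}(\sigma_A\nabla w_A)=f$. We consider the problem
\begin{equation}\label{P}\tag{P}
\text{minimize}\quad \int_\Omega f\cdot w_A\,dx+\Per(A;\overline\Omega)\qquad\text{among Borel sets }A\subset\Omega .
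\end{equation}
This is the problem of \cite{AR} for vector-valued gradients, and it has a solution \cite[Theorem 1.1]{AR}. The regularity theory of \cite{AR} rests on the interior upper bound
\begin{equation}\label{UB}\tag{UB}
\int_{B_r(x)}|\nabla w_A|^2\,dy+\Per(A;B_r(x))\le Cr^{N-1},
\end{equation}
which makes the blow-ups $(A-x)/r$ precompact in $L^1_{\rm loc}$. In \cite[Theorem 1.2]{AR} this bound is derived from a hypothesis called (Reg). It asks for a Morrey estimate, with exponent larger than $N-1$, on the gradients of local minimizers of the relaxed double well $\min_j\sigma_jF\cdot F$. Whether (Reg) always holds for systems is left open in \cite[Section 4.1.2]{AR}.

\subsection{Main results and background of the problem}

\begin{theorem}[composite blow-up]\label{main}
Let $N=2$, $d=62$, $\Omega=B_4$, and $p\in(0,1)\setminus\{1/2\}$. There is $\kappa=\kappa(p)\in(0,1/8]$ such that, for each $\alpha\in(0,\kappa]$, there are symmetric positive definite tensors $\sigma_1,\sigma_2$ and an open set $\mathcal F\subset L^\infty(\Omega;\R^d)$, containing smooth functions, with the following property. For every $f\in\mathcal F$ and every solution $A$ of \eqref{P} there are $x_0\in B_1$ and $c>0$ such that:
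\begin{itemize}
\item[(i)] $\Per(A;B_r(x_0))\ge c\,r^{1-\kappa}$ for all small $r$;
\item[(ii)] $c\,r^{2\alpha}\le\int_{B_r(x_0)}|\nabla w_A|^2\,dx\le c^{-1}r^{2\alpha}$ for all small $r$;
\item[(iii)] the sets $A_r=(A-x_0)/r$ satisfy $\one_{A_r}\overset*\rightharpoonup p$ in $L^\infty(\R^2)$ as $r\to0$. They are asymptotically made of concentric layers: on every annulus $D\Subset\R^2\setminus\{0\}$ centered at $0$ there are $\psi_r\in H^1(D)$ with
\[
\psi_r\to0,\qquad \nabla\psi_r-(\one_{A_r}-p)\nabla\log|z|\to0\qquad\text{in }L^2(D).
\]
\end{itemize}
\end{theorem}

Thus each term in \eqref{UB} can violate the bound, and no blow-up sequence at $x_0$ converges in $L^1_{\rm loc}$. A small change of the load does not remove the singularity. For the functional studied in \cite{AB,Lin}, the same behavior occurs in every dimension.

\begin{corollary}[higher dimensions]\label{higher}
Let $N\ge2$, $d=62$, and let $p,\kappa$ be as above. For suitable positive definite tensors, the functional $\int\sigma_A\nabla u\cdot\nabla u\,dx+\Per(A)$ has a local minimizer $(u,A)$ in a cylinder $B_1\times\R^{N-2}$ such that, at every point $x$ of an $(N-2)$-plane,
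\[
\Per(A;B_r(x))\ge c\,r^{N-1-\kappa}\ \text{ for small }r,\qquad \one_{(A-x)/r}\overset*\rightharpoonup p\ \text{ as }r\to0 .
\]
\end{corollary}

\begin{remark}[scope]
The planar tensors of Corollary \ref{higher} violate (Reg); see Remark \ref{reg}. We have not optimized $d$, and $\kappa$ is not explicit. We do not know whether such points occur in linear elasticity or for plates.
\end{remark}

We choose the materials so that the relaxed problem has a singular minimizer, of size $|z|^\alpha$, which is realized by concentric layers. At scale $r$ its bulk energy $r^{2\alpha}$ far exceeds the cost $r$ of one interface. The difficulty is to show that a penalized minimizer cannot abandon this profile at some small scale.

The \emph{first step} is a rigidity estimate, valid for every measurable design, which carries closeness to the profile from an annulus to the disc it surrounds. Its constant degenerates as $\alpha\to0$. The \emph{second step} is a Korn inequality for the system obtained by linearizing and homogenizing at once. Its constant is independent of $\alpha$. Hole filling then makes the deviation from the profile decay at a rate independent of $\alpha$, hence faster than the profile itself when $\alpha$ is small.

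Let us place these results among earlier ones. For two ordered scalar conductors, the upper bound and partial regularity go back to \cite{AB,Lin}; see \cite{LK,EL} for more general energies, and \cite{FJ,DF} for the dimension of the singular set. Layers that refine indefinitely in spite of a surface energy are known from the model of Kohn and M\"uller \cite{KM}, whose minimizers were analyzed by Conti \cite{Conti}. There the refinement takes place at the boundary, and is forced by a boundary condition together with a pointwise constraint on the gradient. We know of no earlier minimizer, for two uniformly elliptic materials, with infinite perimeter density at an interior point.

That laminates can concentrate fields is well known; see \cite{Milton,Faraco}. Our profile is a variant of the spiral maps $r^{1+\ii\omega}e^{\ii k\vartheta}$ with which Guerra and Tione \cite{GT}, following an ansatz of Kirchheim and \v Sver\'ak, constructed a singular minimizer of a polyconvex functional. The null Lagrangian in our materials is an instance of the translation method \cite{Milton}. The iteration follows the scheme of Allard and Almgren \cite{AA} for integrable singularities, combined with Widman's hole filling \cite{Widman}.

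Section \ref{s2} defines the materials. Sections \ref{s3} and \ref{s4} contain the two steps above, and Section \ref{s5} the iteration. In Section \ref{s6} we construct the loads and prove the main results.

\section{Notation and preliminaries}\label{s2}

We identify $\R^2$ with $\C$, write $z=e^{t+\ii\vartheta}$, and denote the Wirtinger derivatives by $\partial,\bar\partial$. Throughout, $0\le\alpha\le1/4$ and
\[
\beta=\alpha+\ii,\qquad I=\{1,3,\dots,29\},\qquad \Phi_\ell=e^{\beta t+\ii\ell\vartheta},\qquad \Phi=(\Phi_\ell)_{\ell\in I}.
\]
Note that $\Phi_{\ell+2}/z=\Phi_\ell/\bar z$, and that $\Phi\in H^1_{\rm loc}(\C)$ if $\alpha>0$. We use the operators
\[
R=\partial_t=z\partial+\bar z\bar\partial,\quad L=-\ii\partial_\vartheta=z\partial-\bar z\bar\partial,\quad R_\beta=R+\beta,\quad L_\ell=L+\ell,
\]
and the annuli $\mathcal C_\rho=B_\rho\setminus\overline B_{\rho/2}$. Unless we say otherwise, $C$ depends only on $p$, and in particular \emph{not on $\alpha$}.

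For objects indexed by $j\in\{1,2\}$, the subscript $A$ means $j=1$ on $A$ and $j=2$ elsewhere. Put $\chi_1=\sqrt{(1-p)/p}$, $\chi_2=-1/\chi_1$ and $s=\chi_1+\chi_2$. Then $s\ne0$ and
\begin{equation}\label{chi}
\chi_A^2=s\chi_A+1,\qquad \chi_A=(\chi_1-\chi_2)(\one_A-p).
\end{equation}

\subsection{The two materials}
We write maps into $\R^{62}=\C^I\times\C^I\times\R^2$ as $u=(U,V,Y)$. Matrices are written $F=(F',F^1,F^2)$, where $F^1,F^2$ are the last two rows, and we regard $F'$ as the gradient of a linear map $(U,V)$. Let $K_j$ be the space of those $F'$ for which there are $\zeta_0,\zeta_2,\dots,\zeta_{30}\in\C$ such that, for all $\ell\in I$,
\begin{equation}\label{K}
\partial U_\ell=(\beta+\ell)\zeta_{\ell-1},\quad \bar\partial U_\ell=(\beta-\ell)\zeta_{\ell+1},\quad
\partial V_\ell=\chi_j\zeta_{\ell-1},\quad \bar\partial V_\ell=\chi_j\zeta_{\ell+1}.
\end{equation}
Define
\[
g_1(F)=\dist^2(F',K_1)+\tfrac12|F^1|^2+|F^2|^2,\qquad
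g_2(F)=\dist^2(F',K_2)+|F^1|^2+\tfrac12|F^2|^2 .
\]
With the Hermitian forms $T_\ell(a,b)=|a|^2-(\ell^2+|\beta|^2)\big(|b|^2-s\operatorname{Im}(a\bar b)\big)$, set
\[
T(F')=\sum_{\ell\in I}\Big(T_\ell(\partial U_\ell,\partial V_\ell)-T_\ell(\bar\partial U_\ell,\bar\partial V_\ell)\Big).
\]
This is a linear combination of $2\times2$ minors, hence a null Lagrangian. By \eqref{chi}, $T_\ell(\beta\pm\ell,\chi_j)=\pm2\alpha\ell$. If $\alpha>0$, then $T$ is therefore positive definite on $K_1$ and on $K_2$, so that for all small $\delta>0$
\begin{equation}\label{coercive}
\dist^2(F',K_j)+\delta T(F')\ge\tfrac12\dist^2(F',K_j)+c(\alpha)\delta|F'|^2 .
\end{equation}
The materials of Theorem \ref{main} are the positive definite tensors given by
\begin{equation}\label{sigma}
\sigma_j^{-1}\tau\cdot\tau=Q_j(\tau^\perp),\qquad Q_j(F)=g_j(F)+\delta T(F'),
\end{equation}
where $\tau^\perp$ replaces each row $(\tau_1,\tau_2)$ by $(\tau_2,-\tau_1)$. We choose $\delta$ in Section \ref{s6}.

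\subsection{Polar variables and concentric layers}
The choice $\zeta_{\ell-1}=\Phi_\ell/(2z)$, $\zeta_{\ell+1}=\Phi_\ell/(2\bar z)$ in \eqref{K} shows that
\begin{equation}\label{M}
M_j(z):=\big(\nabla\Phi,\ \chi_j\Phi\otimes\nabla\log|z|\big)\in K_j .
\end{equation}
Here $M_1-M_2$ has rank one, and $pM_1+(1-p)M_2=\nabla(\Phi,0)$.

Let $\Lambda$ be the continuous $1$-periodic function with $\Lambda(0)=0$, slope $\chi_1$ on $(0,p)$, and slope $\chi_2$ on $(p,1)$. For $0<h<1$ put $V^h=h\Lambda(t/h)\Phi$ and $E^h=\{\Lambda'(t/h)=\chi_1\}$. Then
\begin{equation}\label{layers}
\begin{gathered}
\dist(\nabla(\Phi,V^h),K_{E^h})\le Ch|z|^{\alpha-1},\qquad \Per(E^h;B_4)\le C/h,\\
|V^h|\le Ch|z|^\alpha,\qquad |\nabla V^h|\le C|z|^{\alpha-1}.
\end{gathered}
\end{equation}

The \emph{polar variables} $\omega,v,\psi,\varphi$ of a map $u$ are defined by
\[
U_\ell=\Phi_\ell(1+\omega_\ell),\qquad V_\ell=\Phi_\ell v_\ell,\qquad \psi=\operatorname{Re}v_1,\qquad \varphi_\ell=v_\ell-\psi .
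\]
Their norms on annuli are taken in the coordinates $(t,\vartheta)$. For a pair $(u,A)$ let
\begin{align*}
\mathsf d&=|z|^{1-\alpha}\dist(\nabla(U,V),K_A),\\
\Gamma&=|\omega|+|R\omega|+|L\omega|+|\varphi|+|R\varphi|+|L\varphi|+|\psi|+|L\psi|+|R\psi-\chi_A| .
\end{align*}
Comparison with $M_A$ gives
\begin{equation}\label{Gamma}
\mathsf d\le C\,\Gamma .
\end{equation}

By \eqref{K}, the following expressions vanish wherever $\nabla(U,V)\in K_A$:
\begin{gather}
\begin{gathered}
(\ell^2-\beta^2)LV_\ell-\chi_A(\ell R-\beta L)U_\ell,\\
\partial V_{\ell+2}-\bar\partial V_\ell,\qquad
(\beta-\ell)\partial U_{\ell+2}-(\beta+\ell+2)\bar\partial U_\ell,
\end{gathered}\label{res}\\
(\ell R+\beta L)V_\ell-\chi_ALU_\ell .\label{res2}
\end{gather}
Expressions containing $\ell+2$ are always taken for $\ell\le27$. Introduce
\begin{align*}
\mathcal L^1_\ell&=\frac{(\ell R-\beta L)\omega_\ell}{\ell^2-\beta^2}+sL_\ell v_\ell,\qquad\quad
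\mathcal L^2_\ell=R\varphi_\ell+\beta v_\ell+\frac\beta\ell L_\ell v_\ell,\\
\mathcal L^3_\ell&=R_\beta(\varphi_{\ell+2}-\varphi_\ell)+L_{\ell+2}v_{\ell+2}+L_\ell v_\ell,\\
\mathcal L^4_\ell&=(\beta-\ell)(R_\beta+L_{\ell+2})\omega_{\ell+2}-(\beta+\ell+2)(R_\beta-L_\ell)\omega_\ell .
\end{align*}
Writing \eqref{res}--\eqref{res2} in polar variables and using $\chi_A^{-1}=\chi_A-s$, we find for every pair
\begin{equation}\label{polar}
|\mathcal L^1_\ell-\chi_AL_\ell v_\ell|
+\big|\mathcal L^2_\ell-(\chi_A-R\psi)-\tfrac1\ell\chi_AL_\ell\omega_\ell\big|
+|\mathcal L^3_\ell|+|\mathcal L^4_\ell|\le C\,\mathsf d .
\end{equation}

\subsection{An algebraic lemma}
For odd $\ell\ge1$ define
\[
c_1=1,\qquad c_{\ell+2}=-\frac{\ell+\beta}{\ell+2-\beta}\,c_\ell .
\]

\begin{lemma}[independence]\label{alg}
Let $P_1,P_2,P_3$ be complex polynomials with
\[
P_1(\ell)+c_\ell P_2(\ell)+|c_\ell|^2P_3(\ell)=0\qquad\text{for all }\ell\in I.
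\]
Then all three vanish in each of the following cases:
\begin{itemize}
\item[(a)] $P_3=0$, and the degrees are at most $3$;
\item[(b)] $\alpha>0$, and the degrees are at most $2$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose that $n\ge1$ of the polynomials are nonzero, and call the corresponding summands $f_j(\ell)$. The determinant of the $n\times n$ matrix $(f_j(\ell+2k))$, $0\le k<n$, vanishes for at least $16-n\ge13$ values of $\ell$. Divide its columns by $1$, $c_\ell$, $|c_\ell|^2$ respectively, and clear denominators. The result is a polynomial in $\ell$ of degree at most $3+4$ in case (a), and at most $2+4+6$ in case (b). Hence the determinant vanishes for all odd $\ell\ge1$.

The ratios $q_j=f_j(\ell+2)/f_j(\ell)$ are rational functions of $\ell$, with
\[
q_1=1+\frac{2\deg P_1}{\ell}+O(\ell^{-2}),\quad q_2=-1+O(\ell^{-1}),\quad
q_3=1+\frac{2\deg P_3+4\alpha-4}{\ell}+O(\ell^{-2}).
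\]
In particular $q_j(\ell+2)=q_j(\ell)+O(\ell^{-2})$. So the determinant divided by $\prod_jf_j(\ell)$ equals the Vandermonde determinant of the $q_j(\ell)$ up to $O(\ell^{-2})$. The latter has modulus at least $c/\ell$ for large $\ell$, because $4\alpha\notin2\mathbb Z$ in case (b). This is a contradiction.
\end{proof}

\section{The rigidity estimate}\label{s3}

In this section $\alpha>0$. Let $\mathcal R_A(U,V)$ be the vector of all the expressions in \eqref{res}. It is pointwise linear in $\nabla(U,V)$, and it vanishes on $K_A$ and on $\nabla(\Phi,0)$. Hence in $B_4$, for every real function $\eta$,
\begin{equation}\label{resbound}
|\mathcal R_A(W,V)|\le C\dist\big(\eta\nabla(\Phi,0)+\nabla(W,V),K_A\big).
\end{equation}

\begin{proposition}[rigidity]\label{rigid}
For every measurable $A$, and all $W,V\in H^1(\C;\C^I)$ supported in $B_4$,
\[
\|W\|_{L^2}+\|RW\|_{L^2}+\|LW\|_{L^2}+\|V\|_{L^2}+\|LV\|_{L^2}\le C(\alpha)\|\mathcal R_A(W,V)\|_{L^2}.
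\]
\end{proposition}

\begin{proof}
In this proof, norms and scalar products are those of $L^2(\C)$, and constants may depend on $\alpha$. Put $\mathcal E=\|\mathcal R_A(W,V)\|$. In the Fourier variable $k\in\C$, the norm $\|q\|_X=\|q\|+\|Rq\|+\|Lq\|$ is equivalent to $\|\hat q\|+\||k|\nabla\hat q\|$. The multiplier $k/\bar k$ defines a unitary operator $S$ on $L^2$, bounded for $\|\cdot\|_X$, with
\[
\partial S=\bar\partial,\qquad RS=SR,\qquad LS=S(L+2).
\]

Let $q=V_{\ell+2}-SV_\ell$. Then $a=\partial q$ is a component of $\mathcal R_A(W,V)$, is supported in $B_4$, and has mean zero. So $\|\hat a\|_{H^1}\le C\mathcal E$ and $|\hat a(k)|\le C\mathcal E|k|$. Since $\hat q=-2\ii\hat a/\bar k$, we get $\|q\|_X\le C\mathcal E$. The same argument applies to $W_{\ell+2}-\frac{\beta+\ell+2}{\beta-\ell}SW_\ell$. Put $W_0=W_1/(1-\beta^2)$. For $\ell=2m+1$, induction gives
\begin{equation}\label{chain}
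\|V_\ell-S^mV_1\|_X+\|W_\ell-(\ell^2-\beta^2)c_\ell S^mW_0\|_X\le C\mathcal E .
\end{equation}

Now set
\[
X_\ell=\ell V_1+(L-1)V_1,\qquad Z_\ell=\ell(R-\beta)W_0-\beta(L-1)W_0,
\]
and $\mathcal M=\|V_1\|+\|(L-1)V_1\|+\|(R-\beta)W_0\|+\|(L-1)W_0\|$. Inserting \eqref{chain} in the first expression of \eqref{res} yields
\[
\|S^mX_\ell-\chi_Ac_\ell S^mZ_\ell\|\le C\mathcal E .
\]
Since $S$ is unitary and $\chi_A^2-s\chi_A-1=0$, we can eliminate the set $A$:
\[
\Big|\,\|X_\ell\|^2-s\,c_\ell\langle Z_\ell,X_\ell\rangle-|c_\ell|^2\|Z_\ell\|^2\Big|\le C\mathcal E\mathcal M\qquad(\ell\in I).
\]
The quantities $\|X_\ell\|^2$, $\langle Z_\ell,X_\ell\rangle$, $\|Z_\ell\|^2$ are polynomials in $\ell$ of degree at most $2$. By Lemma \ref{alg}(b), all their coefficients are bounded by $C\mathcal E\mathcal M$. The leading and constant coefficients give $\mathcal M^2\le C\mathcal E\mathcal M$, so $\mathcal M\le C\mathcal E$. Finally,
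$\operatorname{Re}\langle(R-\beta)W_0,W_0\rangle=-(1+\alpha)\|W_0\|^2$ gives $\|W_0\|\le\mathcal M$. The assertion now follows from \eqref{chain}.
\end{proof}

For $u\in H^1(B_1;\R^{62})$ we define the \emph{excess}
\[
\Exc(u,A)=\int_{B_1}g_A(\nabla u)\,dx+\|\omega\|_{L^2(\mathcal C_1)}^2+\|\varphi\|_{L^2(\mathcal C_1)}^2 .
\]
We leave out $\psi$, for which we will have no strong compactness.

\begin{corollary}[interior control]\label{interior}
For every annulus $D\Subset B_{1/2}\setminus\{0\}$ centered at $0$,
\[
\|U-\Phi\|_{L^2(B_{1/2})}+\|V\|_{L^2(B_{1/2})}+\|\Gamma\|_{L^2(D)}\le C(\alpha,D)\Exc(u,A)^{1/2}.
\]
\end{corollary}

\begin{proof}
Apply Proposition \ref{rigid} to $\eta(U-\Phi,V)$, where $\eta\in C_c^\infty(B_1)$ is radial and equals $1$ on $B_{1/2}$. As $L\eta=0$, the only cut-off error that involves $V$ is
\[
V_{\ell+2}\partial\eta-V_\ell\bar\partial\eta=\frac{R\eta}{2\bar z}\,\Phi_\ell\,(\varphi_{\ell+2}-\varphi_\ell).
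\]
By \eqref{resbound}, the right-hand side in Proposition \ref{rigid} is thus at most $C(\alpha)\Exc(u,A)^{1/2}$. This controls all terms except $R\varphi$ and $R\psi-\chi_A$. By \eqref{polar} it also controls $R\varphi_\ell+R\psi-\chi_A$ for each $\ell$. For $\ell=1$ the real part of this function is $R\psi-\chi_A$, and the bound on $R\varphi$ follows.
\end{proof}

\section{The linearized system: a uniform Korn inequality}\label{s4}

Here $\alpha=0$ is allowed. On $\mathcal C_\rho$ consider the real Hilbert space of pairs $(\omega,v)$ with norm
\[
\|(\omega,v)\|_*^2=\|\omega\|_{H^1}^2+\|\varphi\|_{H^1}^2+\|\psi\|_{L^2}^2+\|L\psi\|_{L^2}^2 ,
\]
and put
\[
\mathcal N_\rho(\omega,v)=\min_{\nu,\xi\in L^2(\mathcal C_\rho;\R)}
\big\|(\mathcal L^1_\ell-\ii\nu,\ \mathcal L^2_\ell-\xi,\ \mathcal L^3_\ell,\ \mathcal L^4_\ell)_\ell\big\|_{L^2(\mathcal C_\rho)} .
\]
The functions $\nu$ and $\xi$ account for changes in the direction and in the volume fraction of the layers. Let $\mathcal Z$ be the space of pairs of the form
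\begin{equation}\label{Z}
\Phi_\ell\omega_\ell=a\Phi_\ell-x\cdot\nabla\Phi_\ell+b_\ell,\qquad \Phi_\ell v_\ell=b'_\ell
\qquad(a\in\C,\ x\in\R^2,\ b,b'\in\C^I).
\end{equation}
It has real dimension $64$ and depends continuously on $\alpha\in[0,1/4]$.

\begin{proposition}[Korn inequality]\label{korn}
With $C$ independent of $\alpha$ and $\rho$,
\[
\min_{(\omega^\circ,v^\circ)\in\mathcal Z}\|(\omega-\omega^\circ,v-v^\circ)\|_*\le C\,\mathcal N_\rho(\omega,v).
\]
\end{proposition}

\begin{proof}
The statement is invariant under translations in $t$, so take $\rho=1$ and write $\mathcal N=\mathcal N_1(\omega,v)$. We use the inequality of Ne\v cas \cite{Necas}: on a bounded Lipschitz domain, for integers $m\ge0$,
\begin{equation}\label{necas}
\|q\|_{H^{-m}}\le C\big(\|q\|_{H^{-m-1}}+\|\nabla q\|_{H^{-m-1}}\big).
\end{equation}

\smallskip\noindent{\bf Reduction.}
Write $\simeq$ for equality up to an error of $L^2$ norm at most $C\mathcal N$. Let $y_\ell=L_\ell v_\ell/\ell$ and $y=y_1$. Then
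\[
(\ell+2-\beta)y_{\ell+2}+(\ell+\beta)y_\ell=\mathcal L^3_\ell-\mathcal L^2_{\ell+2}+\mathcal L^2_\ell\simeq0 .
\]
So $y_\ell\simeq c_\ell y$, and
\begin{equation}\label{redv}
L_\ell v_\ell\simeq\ell c_\ell y,\qquad R\varphi_\ell+\beta v_\ell\simeq\xi-\beta c_\ell y .
\end{equation}
Since $\mathcal L^4_\ell\simeq0$, there are functions $\zeta_m$ with $(R_\beta\pm L_\ell)\omega_\ell\simeq(\beta\pm\ell)\zeta_{\ell\mp1}$. The relation $\mathcal L^1_\ell\simeq\ii\nu$ becomes $\frac12(\zeta_{\ell-1}-\zeta_{\ell+1})\simeq\ii\nu-s\ell c_\ell y$. By the recursion for $c_\ell$, there is then a single function $\zeta$ with
\[
\zeta_{\ell\mp1}\simeq\zeta-\ii(\ell\mp1)\nu+s(\beta\mp\ell)c_\ell y .
\]
Consequently
\begin{equation}\label{redw}
R_\beta\omega_\ell\simeq\beta\zeta+\ii(1-\beta)\ell\nu-s(\ell^2-\beta^2)c_\ell y,\qquad
L_\ell\omega_\ell\simeq\ell\zeta-\ii(\ell^2-\beta)\nu .
\end{equation}

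\smallskip\noindent{\bf Coercivity.}
We claim that
\begin{equation}\label{garding}
\|(\omega,v)\|_*\le C\big(\mathcal N+\|\omega\|_{L^2}+\|\varphi\|_{L^2}\big).
\end{equation}
Write $\approx$ for equality up to an error bounded by this right-hand side, in $L^2$ unless another space is named.

By Lemma \ref{alg}(a), the vectors $(1),(\ell),(c_\ell),(\ell c_\ell)\in\C^I$ are independent, uniformly in $\alpha\in[0,1/4]$. Apply to \eqref{redv} the functionals dual to the last two. They annihilate the terms containing $\psi$ and $\xi$. We obtain linear combinations $q_1,q_2$ of the $\varphi_\ell$ with
\[
Lq_1\approx0,\quad Rq_1\approx-\beta y,\qquad Lq_2\approx y,\quad Rq_2\approx0 .
\]
Hence $y,Ly,Ry\approx0$ in $H^{-1}$, and $y\approx0$ by \eqref{necas}. So $L_\ell v_\ell\approx0$, which controls every Fourier mode of $v_\ell$ in $\vartheta$ except the mode $-\ell$. Since $v_1\approx\psi\approx v_3$, we get $\psi\approx0$. Then $Lv\approx0$, and so $L\psi,L\varphi\approx0$. Moreover $R\varphi_\ell\approx\xi$. As $\varphi_1$ is imaginary and $\xi$ is real, $R\varphi\approx0$.

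Now \eqref{redw} reads
\[
R\omega_\ell\approx\beta\zeta+\ii(1-\beta)\ell\nu,\qquad L\omega_\ell\approx\ell\zeta-\ii(\ell^2-\beta)\nu .
\]
Thus $\zeta,\nu\approx0$ in $H^{-1}$. Comparing powers of $\ell$ in $LR\omega_\ell=RL\omega_\ell$ gives
\[
R\nu\approx0,\qquad L\zeta\approx0,\qquad R\zeta\approx\ii(1-\beta)L\nu\qquad\text{in }H^{-1}.
\]
All second derivatives of $\nu$ and $\zeta$ are therefore $\approx0$ in $H^{-2}$. Two applications of \eqref{necas} give $\nu,\zeta\approx0$, which proves \eqref{garding}.

\smallskip\noindent{\bf The kernel.}
Substitution shows that $\mathcal N=0$ on $\mathcal Z$, with $\nu=\operatorname{Im}(x/z)$ and $\xi=-R\psi$.

Conversely, let $\mathcal N=0$, so that \eqref{redv} and \eqref{redw} are equalities. With the distribution $\xi'=\xi+R\psi$ we have $R_\beta v_\ell=\xi'-\beta c_\ell y$. Since $R_\beta$ and $L_\ell$ commute,
\[
\ell c_\ell(R+2\beta)y+\beta c_\ell Ly=L\xi'+\ell\xi' .
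\]
Lemma \ref{alg}(a) gives $\xi'=0$ and $Ly=0$. Cross-differentiating \eqref{redw} then gives
\[
s\ell(\ell^2-\beta^2)c_\ell\,y=L_\ell\big[\beta\zeta+\ii(1-\beta)\ell\nu\big]-R_\beta\big[\ell\zeta-\ii(\ell^2-\beta)\nu\big].
\]
The right-hand side is quadratic in $\ell$. Because $s\ne0$, Lemma \ref{alg}(a) gives $y=0$ and
\[
R\nu=-\nu,\qquad R\zeta=\ii(1-\beta)L\nu,\qquad L\zeta=\ii(\beta-1)\nu .
\]
These imply $L^2\nu=\nu$, so $\nu$ is a real combination of $e^{-t}\cos\vartheta$ and $e^{-t}\sin\vartheta$. Then $\zeta$ is determined up to a complex constant. Given $\nu$ and $\zeta$, each $\omega_\ell$ and $v_\ell$ is determined up to a multiple of $1/\Phi_\ell$. The kernel has real dimension at most $2+2+60$, and hence equals $\mathcal Z$.

\smallskip\noindent{\bf Conclusion.}
If the proposition failed, there would be $\alpha_n\to\alpha\in[0,1/4]$ and pairs $(\omega_n,v_n)$ of norm one, orthogonal to the corresponding spaces $\mathcal Z$, with $\mathcal N\to0$. A weak limit lies in $\mathcal Z$ and is orthogonal to it, so it is zero. By Rellich's theorem $\omega_n,\varphi_n\to0$ in $L^2$, contradicting \eqref{garding}.
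\end{proof}

\section{Persistence of the singularity}\label{s5}

From now on $\alpha>0$. We consider pairs $(u,A)$ with $u\in H^1(B_1;\R^{62})$ and $\Per(A;B_1)<\infty$. Such a pair is a \emph{$\gamma$-quasiminimizer} if
\[
\int_Bg_A(\nabla u)\le4\int_Bg_{\tilde A}(\nabla\tilde u)
+\gamma\Big(|B|+\|\tilde u-u\|_{L^1}+\big(\Per(\tilde A;B_1)-\Per(A;B_1)\big)^+\Big)
\]
for every disc $B\Subset B_1$ and every pair $(\tilde u,\tilde A)$ that agrees with $(u,A)$ outside $B$.

Let $B_\rho(x)\subset B_1$, $a\in\C\setminus\{0\}$ and $b,b'\in\C^I$. The associated \emph{rescaling} is
\[
\hat u(z)=\Big(\frac{U-b}{a\rho^\beta},\ \frac{V-b'}{a\rho^\beta},\ \frac{Y}{|a|\rho^\alpha}\Big)(x+\rho z),\qquad \hat A=\frac{A-x}{\rho}.
\]
The spaces $K_j$ are invariant under multiplication of $(U,V)$ by complex numbers. Hence, if $|a|\ge1/2$, rescaling turns a $\gamma$-quasiminimizer into a $4\rho^{1-2\alpha}\gamma$-quasiminimizer.

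\begin{proposition}[excess decay]\label{decay}
There are $\kappa\in(0,1/8]$ and $\theta\in(0,1/4)$, depending only on $p$, such that for each $\alpha\in(0,\kappa]$ and all sufficiently small $\e>0$ the following holds. Every $\e^6$-quasiminimizer with $\Exc(u,A)\le\e^2$ has a rescaling with
\[
\rho=\theta,\qquad |a-1|+|x|\le\sqrt\e,\qquad \Exc(\hat u,\hat A)\le\theta^{2\kappa}\e^2 .
\]
\end{proposition}

\begin{proof}
Fix $\alpha\in(0,1/4]$, a sequence $\e_n\to0$, and $\e_n^6$-quasiminimizers $(u_n,A_n)$ with excess at most $\e_n^2$. It suffices to prove the conclusion along a subsequence whenever $\alpha\le\kappa$, with $\kappa$ and $\theta$ depending only on $p$.

\smallskip\noindent{\bf The blow-up limit.}
Denote the polar variables of $u_n$ by $\e_n\omega_n$, $\e_nv_n$, $\e_n\psi_n$, $\e_n\varphi_n$, and define $\xi_n$ by
\begin{equation}\label{saw}
\chi_{A_n}=\e_n(\partial_t\psi_n+\xi_n).
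\end{equation}
By Corollary \ref{interior} we may assume that, locally in $B_{1/2}\setminus\{0\}$,
\begin{gather*}
(\omega_n,\varphi_n)\rightharpoonup(\omega,\varphi)\quad\text{in }H^1,\\
(\psi_n,\,L\psi_n,\,\xi_n,\,\chi_{A_n}L\psi_n)\rightharpoonup(\psi,\,L\psi,\,\xi,\,\ii\nu)\quad\text{in }L^2,
\end{gather*}
with $\xi$ and $\nu$ real. We may also assume that $\mu_n=\e_n^{-2}g_{A_n}(\nabla u_n)\,dx\overset*\rightharpoonup\mu$ in $B_1$. Note that $\mu(B_1)\le1$.

Let $q_n$ be bounded in $H^1_{\rm loc}$ and let $\eta$ be a test function. Integrating in $(t,\vartheta)$,
\[
\int\eta\,\partial_t\psi_n\,\partial_\vartheta q_n
=\int\eta\,\partial_\vartheta\psi_n\,\partial_tq_n+\int\psi_n(\partial_\vartheta\eta\,\partial_tq_n-\partial_t\eta\,\partial_\vartheta q_n)
\]
is bounded. So are $\int\eta q_n\partial_t\psi_n$ and $\int\eta\psi_n\partial_t\psi_n$, after an integration by parts. By \eqref{saw}, the sequences $\chi_{A_n}Lq_n$, $\chi_{A_n}q_n$ and $\chi_{A_n}\psi_n$ tend weakly to zero. Therefore
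\[
\chi_{A_n}L_\ell\omega_{n,\ell}\rightharpoonup0,\qquad \chi_{A_n}L_\ell v_{n,\ell}\rightharpoonup\ii\nu .
\]
Passing to the limit in \eqref{polar}, we obtain $\mathcal N_\rho(\omega,v)^2\le C\rho^{-2\alpha}\mu(\overline{\mathcal C}_\rho)$ for every $\rho<1/2$.

Fix such a $\rho$. Let $(\omega^\circ,v^\circ)\in\mathcal Z$ be given by Proposition \ref{korn}, with parameters $a,x,b,b'$ as in \eqref{Z}. Subtracting the constants $\e_nb,\e_nb'$ from $U_n,V_n$, we may suppose that $b=b'=0$. Then on $\mathcal C_\rho$
\begin{equation}\label{close}
\|(\omega-\omega^\circ,v)\|_*^2\le C\rho^{-2\alpha}\mu(\overline{\mathcal C}_\rho).
\end{equation}
Put $a_n=1+\e_na$ and $x_n=\e_nx$, and write $a_n\Phi_\ell(\cdot-x_n)=\Phi_\ell(1+\e_n\omega^\circ_{n,\ell})$. Then $\omega_n^\circ\to\omega^\circ$ in $C^1_{\rm loc}(\C\setminus\{0\})$.

\smallskip\noindent{\bf A comparison pair.}
We claim that
\begin{equation}\label{hole}
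\mu(\overline B_{\rho/2})\le C\mu(\overline{\mathcal C}_\rho).
\end{equation}
The bounds of Corollary \ref{interior} depend on $\alpha$. To keep them out of \eqref{hole}, we join $u_n$ to its linear limit across a thin ring.

Let $\Gamma_n$ be the function $\Gamma$ of the pair $(u_n,A_n)$. Along a subsequence, $\e_n^{-2}\Gamma_n^2\,dt\,d\vartheta$ converges weakly$^*$ to a finite measure on $\mathcal C_\rho$. Choose $t_0$ with $2\rho/3<e^{t_0}<\rho$ such that this measure does not charge $\{t=t_0\}$. For small $\Delta>0$ let $\Sigma=\{t_0<t<t_0+4\Delta\}\Subset\mathcal C_\rho$. Then
\begin{equation}\label{thin}
\lim_{\Delta\to0}\ \limsup_{n\to\infty}\ \e_n^{-2}\|\Gamma_n\|_{L^2(\Sigma)}^2=0 .
\end{equation}

Let $\eta$ be a radial cut-off, equal to $0$ on $B_{\rho/2}$ and to $1$ outside $B_{2\rho/3}$. Let $\eta_\Delta(t)$ equal $0$ for $t\le t_0$ and $1$ for $t\ge t_0+\Delta$. With $\overline Y_n$ the mean of $Y_n$ on $\mathcal C_\rho$, set
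\begin{align*}
\tilde\omega_n&=\omega_n^\circ+\eta(\omega-\omega^\circ)+\eta_\Delta(\omega_n-\omega-\omega_n^\circ+\omega^\circ),&
\tilde U_{n,\ell}&=\Phi_\ell(1+\e_n\tilde\omega_{n,\ell}),\\
\tilde\varphi_n&=\eta\varphi+\eta_\Delta(\varphi_n-\varphi),&
\tilde Y_n&=\overline Y_n+\eta(Y_n-\overline Y_n).
\end{align*}
For $t\ge t_0+\Delta$ these agree with $\omega_n,U_n,\varphi_n,Y_n$. On $B_{\rho/2}$ we have $\tilde U_n=a_n\Phi(\cdot-x_n)$.

To define $\tilde V_n$ and $\tilde A_n$ we select two circles. Since $\psi_n$ and $L\psi_n$ are bounded in $L^2(\Sigma)$, there are $t_n''\in(t_0+3\Delta,t_0+4\Delta)$ for which $\psi_n(t_n'',\cdot)$ is bounded in $L^\infty$. By \eqref{saw}, $\e_n\psi_n$ is bounded in $H^1(\Sigma)$. The coarea formula thus gives $t_n'\in(t_0+\Delta,t_0+2\Delta)$ for which the sets
\[
E_{n,j}=\{t-\e_n\psi_n/\chi_j<t_n'\},\qquad j=1,2,
\]
have bounded perimeter in $\Sigma$. We distinguish three regions.

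\begin{itemize}
\item For $t>t_n''$ we keep $V_n$ and $A_n$.

\item For $t_n'<t<t_n''$ we put $\tilde A_n=(A_n\cup E_{n,1})\setminus E_{n,2}$ and $\tilde V_{n,\ell}=\e_n\Phi_\ell(\varphi_{n,\ell}+\tilde\psi_n)$, where
\[
\e_n\tilde\psi_n=\max\big\{\chi_2(t-t_n'),\ \min\{\e_n\psi_n,\ \chi_1(t-t_n')\}\big\}.
\]
Then $\tilde\psi_n=0$ at $t=t_n'$, and $\tilde\psi_n=\psi_n$ at $t=t_n''$ for large $n$. Almost everywhere on $E_{n,j}$ we have $|\tilde\psi_n|\le|\psi_n|$, $L\tilde\psi_n=0$ and $\e_nR\tilde\psi_n=\chi_{\tilde A_n}$. So $\Gamma$ does not increase in this region.

\item In the disc $B_n'=\{|z|<e^{t_n'}\}$ we put $h=\e_n^3$, $\tilde A_n=x_n+E^h$, and
\[
\tilde V_{n,\ell}=\e_n\Phi_\ell\tilde\varphi_{n,\ell}+\min\{1,h^{-1}\dist(\cdot,\partial B_n')\}\,a_nV_\ell^h(\cdot-x_n).
\]
\end{itemize}

The traces match, so $\tilde u_n\in H^1(B_1)$. For fixed $\alpha,\rho,\Delta$, the perimeter increases by $O(\e_n^{-3})$. The norm $\|\tilde u_n-u_n\|_{L^1}$ is bounded, by Corollary \ref{interior} and Poincar\'e's inequality.

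We estimate the energy in $B=\{|z|<e^{t_0+4\Delta}\}$. By \eqref{layers}, the layers in $B_n'$ and their cut-off contribute $O(h)=o(\e_n^2)$. Using \eqref{Gamma} outside $B_n'$, and Poincar\'e's inequality for $\tilde Y_n$, we get
\[
\e_n^{-2}\int_Bg_{\tilde A_n}(\nabla\tilde u_n)\le
C\rho^{2\alpha}\|(\tilde\omega_n-\omega_n^\circ,\tilde\varphi_n)\|_{H^1(\mathcal C_\rho\cap B)}^2
+C\e_n^{-2}\|\Gamma_n\|_{L^2(\Sigma)}^2+C\mu_n(\mathcal C_\rho)+o(1).
\]
Let $n\to\infty$ and then $\Delta\to0$. The terms containing $\nabla\eta_\Delta$ vanish because $\omega_n,\varphi_n$ converge strongly in $L^2$. The other terms containing $\eta_\Delta$, and the term with $\Gamma_n$, vanish by \eqref{thin}. What remains is at most $C\mu(\overline{\mathcal C}_\rho)$, by \eqref{close}. The error term in the quasiminimality inequality is $O(\e_n^3)$. This proves \eqref{hole}.

\smallskip\noindent{\bf Hole filling.}
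By \eqref{hole}, $\mu(\overline B_{\rho/4})\le\frac C{C+1}\mu(\overline B_\rho)$ for all $\rho<1/2$. Hence $\mu(\overline B_\rho)\le C\rho^{6\kappa}$, for some $\kappa\in(0,1/8]$ that depends only on $p$.

Take $\rho=\theta$ in \eqref{close}, and rescale with the corresponding $a_n$ and $x_n$. For $z\in\mathcal C_1$ the new polar variables are
\[
(\hat\omega_{n,\ell},\hat v_{n,\ell})(z)=\e_n\,\frac{\Phi_\ell(x_n+\theta z)}{a_n\Phi_\ell(\theta z)}\,
(\omega_{n,\ell}-\omega^\circ_{n,\ell},\,v_{n,\ell})(x_n+\theta z).
\]
The quotient tends uniformly to $1$, and $v_n$ is locally bounded in $L^2$. So $\e_n^{-1}(\hat\omega_n,\hat\varphi_n)$ converges to $(\omega-\omega^\circ,\varphi)(\theta\,\cdot)$ in $L^2(\mathcal C_1)$. If $\alpha\le\kappa$, we conclude that
\[
\limsup_{n\to\infty}\e_n^{-2}\Exc(\hat u_n,\hat A_n)\le C\theta^{-2\alpha}\mu(\overline B_\theta)\le C\theta^{4\kappa}.
\]
It remains to choose $\theta$ with $C\theta^{2\kappa}<1$.
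\end{proof}

\begin{theorem}[persistence]\label{persist}
For each $\alpha\in(0,\kappa]$ there is $\bar\e>0$ with the following property. Every $\bar\e^{\,7}$-quasiminimizer with $\Exc(u,A)\le\bar\e^{\,2}$ satisfies assertions {\rm(i)--(iii)} of Theorem \ref{main} at some $x_0\in B_1$, with $u$ in place of $w_A$.
\end{theorem}

\begin{proof}
Here constants may depend on $\alpha$. Put $\e_k=\theta^{\kappa k}\bar\e$. Iterating Proposition \ref{decay}, we obtain rescalings $(u^{(k)},A^{(k)})$ of $(u,A)$, with radii $\theta^k$, centers $x^{(k)}$ and amplitudes $a^{(k)}$, such that
\[
\Exc(u^{(k)},A^{(k)})\le\e_k^2,\qquad |a^{(k+1)}/a^{(k)}-1|+\theta^{-k}|x^{(k+1)}-x^{(k)}|\le\sqrt{\e_k}.
\]
The iteration can be continued for all $k$. Indeed, for small $\bar\e$ we have $1/2\le|a^{(k)}|\le2$, and $4\theta^{(1-2\alpha)k}\bar\e^{\,7}\le\e_k^6$ because $6\kappa\le1-2\alpha$.

The centers converge to a point $x_0$, and $|x^{(k)}-x_0|=o(\theta^k)$. By Corollary \ref{interior}, on every annulus $D\Subset B_{1/2}\setminus\{0\}$ centered at $0$,
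\begin{equation}\label{final}
\|\Gamma^{(k)}\|_{L^2(D)}+\|\psi^{(k)}\|_{L^2(D)}+\big\|\nabla\psi^{(k)}-\chi_{A^{(k)}}\nabla\log|z|\big\|_{L^2(D)}\le C(D)\e_k .
\end{equation}

\smallskip\noindent{\bf The perimeter.}
We use an interpolation argument of the kind found in \cite{KM}. Take $D=B_{1/3}\setminus\overline B_{\theta/5}$. By \eqref{final}, the function $\chi=\chi_{A^{(k)}}$ satisfies $\|\chi\|_{H^{-1}(D)}\le C\e_k$. Fix a nonzero $0\le\eta\in C_c^\infty(D)$, and let $\chi^h$ be the mollification of $\chi$ at a small scale $h$. Then
\[
c\le\int\eta\chi^2=\int\eta\chi(\chi-\chi^h)+\int\eta\chi\chi^h\le Ch\Per(A^{(k)};D)+C\e_k/h .
\]
Taking $h$ to be a large multiple of $\e_k$ gives $\Per(A^{(k)};D)\ge c/\e_k$ for large $k$. Hence $\Per(A;B_{\theta^k}(x_0))\ge c\,\theta^{(1-\kappa)k}$, and (i) follows by monotonicity in the radius.

\smallskip\noindent{\bf The bulk energy.}
On the same annulus, $\nabla u^{(k)}$ is bounded in $L^2$, and $\nabla U^{(k)}\to\nabla\Phi$ in $L^2$. So for large $k$ the integral of $|\nabla u|^2$ over $B_{\theta^k/4}(x_0)\setminus B_{\theta^{k+1}/4}(x_0)$ is comparable to $\theta^{2\alpha k}$. Summing over $k$ gives (ii).

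\smallskip\noindent{\bf The blow-up.}
Given an annulus compactly contained in $B_M\setminus\{0\}$ and a small $r$, choose $k$ with $\theta^{k+1}<4Mr\le\theta^k$. Put
\[
\psi_r(z)=(\chi_1-\chi_2)^{-1}\,\psi^{(k)}\big(\theta^{-k}(x_0-x^{(k)}+rz)\big).
\]
Since $|x_0-x^{(k)}|=o(r)$, the two $L^2$ limits in (iii) follow from \eqref{final} and \eqref{chi}. They imply that $\one_{A_r}\to p$ in distributions away from the origin, and hence weakly$^*$ in $L^\infty(\R^2)$.
\end{proof}

\section{The loads: proof of Theorem \ref{main}}\label{s6}

Fix $\alpha\in(0,\kappa]$. In this section constants may depend on $\alpha$, but not on the parameter $\delta$ in \eqref{sigma}. The principle of minimum complementary energy reads
\begin{equation}\label{dual}
\int_\Omega f\cdot w_A=\min\Big\{\int_\Omega Q_A(F)\ :\ F\in L^2(\Omega;\R^{62\times2}),\ \curl F=f\Big\},
\end{equation}
and the minimum is attained at $F=(\sigma_A\nabla w_A)^\perp$. There is no boundary condition on $F$. We use the last two components to fix the phases in an outer ring, which then acts as a boundary condition for the other components.

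\begin{proof}[Proof of Theorem \ref{main}]
\noindent{\bf The loads.}
Let $O_1=B_3\setminus\overline B_2$, $O_2=B_4\setminus\overline B_3$ and $O=B_4\setminus\overline B_2$. Choose $H_j\in C^\infty(\R^2)$ with support $\overline O_j$ and $\nabla H_j\neq0$ almost everywhere in $O_j$, and put $G_j=(\nabla H_j)^\perp$. Let $\eta\in C_c^\infty(B_2)$ equal $1$ on $B_1$. Define
\[
F_0=\big(\eta\nabla(\Phi,0),\ 2G_1,\ 2G_2\big),\qquad f_0=\curl F_0 .
\]
The function $f_0$ is smooth and vanishes on $B_1$. We take
\[
\mathcal F=\{\lambda(f_0+f_1)\ :\ \lambda>1/\delta,\ \|f_1\|_{L^\infty}<\delta\}.
\]

Let $A$ solve \eqref{P} for such a load. Choose $G$ with $\curl G=f_1$ and $\|G\|_{L^\infty}\le C\delta$. By \eqref{dual},
\[
(\sigma_A\nabla w_A)^\perp=\lambda(F_0+G+\nabla q),\qquad q=(W,V,Y)\in H^1(\Omega;\R^{62}),
\]
and the pair $(q,A)$ minimizes
\begin{equation}\label{joint}
\int_\Omega Q_A(F_0+G+\nabla q)+\lambda^{-2}\Per(A;\overline\Omega).
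\end{equation}
We normalize $(W,V)$ to have mean zero on $O$. We will show that, for small $\delta$, Theorem \ref{persist} applies to $A$ and $u=(\Phi,0,0)+q$.

\smallskip\noindent{\bf An energy estimate.}
Put $k_1=1+\one_A$, $k_2=2-\one_A$ and $m_0=2\int(|G_1|^2+|G_2|^2)$. The fields $G_j$ are orthogonal to all gradients in $\Omega$. Completing squares, we find for any set $A$ and any $F=F_0+\nabla q$ that
\begin{equation}\label{identity}
\begin{split}
\int_\Omega Q_A(F)=m_0&+\int_\Omega\big(\dist^2(F',K_A)+\delta T(F')\big)\\
&+\sum_{j=1}^2\int_\Omega\frac{|F^j-k_jG_j|^2}{k_j}+\int_{\Omega\setminus A}|G_1|^2+\int_A|G_2|^2 .
\end{split}
\end{equation}
Consider the set $(E^\delta\cap B_2)\cup O_1$ and the map $(0,\eta V^\delta,0)$. By \eqref{layers}, for this pair \eqref{identity} is at most $m_0+C\delta$, and the perimeter is at most $C/\delta$. Adding or removing $G$ changes the norm $(\int Q_A(F))^{1/2}$ by at most $C\delta$. So the minimizer of \eqref{joint} also satisfies $\int Q_A(F_0+\nabla q)\le m_0+C\delta$. By \eqref{coercive} and \eqref{identity}, $\|\nabla(W,V)\|_{L^2(\Omega)}\le C$ and
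\begin{equation}\label{small}
\int_\Omega\dist^2\big(F_0'+\nabla(W,V),K_A\big)+\int_{B_1}|\nabla Y|^2+\int_{\Omega\setminus A}|G_1|^2+\int_A|G_2|^2\le C\delta .
\end{equation}

\smallskip\noindent{\bf The outer ring.}
Let $\delta\to0$, with arbitrary choices of loads and minimizers. By \eqref{small}, $|O_1\setminus A|+|O_2\cap A|\to0$. Every weak $H^1(O)$ limit $(\bar W,\bar V)$ of $(W,V)$ therefore has its gradient in $K_j$ on $O_j$. We show that this limit is zero.

Cross-differentiating \eqref{K} in $O_j$ gives
\[
\bar\partial\zeta_{\ell-1}=\partial\zeta_{\ell+1},\qquad(\beta+\ell)\bar\partial\zeta_{\ell-1}=(\beta-\ell)\partial\zeta_{\ell+1},
\]
so both derivatives vanish. Hence $\zeta_2,\dots,\zeta_{28}$ are constant in each $O_j$, and the components with $3\le\ell\le27$ are affine there. Two affine maps that agree on the circle $\partial B_3$ coincide. Since $\chi_1\ne\chi_2$, this forces $\zeta_2=\dots=\zeta_{28}=0$.

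The two components with $\ell=1$ are then holomorphic in $O$. By analytic continuation, the relation $(\beta+1)\partial\bar V_1=\chi_j\partial\bar W_1$ holds throughout $O$ for both values of $j$, so these components are constant. The antiholomorphic components with $\ell=29$ are constant for the same reason. By our normalization the limit is zero, and thus $(W,V)\to0$ in $L^2(O)$.

Now apply Proposition \ref{rigid} to $(W,V)$ multiplied by a cut-off in $C_c^\infty(B_4)$ that equals $1$ on $B_2$. By \eqref{resbound} and \eqref{small}, $(W,V)\to0$ in $L^2(B_2)$. Together with \eqref{small}, this shows that $\Exc(u,A)\to0$ as $\delta\to0$, uniformly over loads and minimizers.

\smallskip\noindent{\bf Quasiminimality.}
In $B_1$ we have $F_0+\nabla q=\nabla u$. Let $(\tilde u,\tilde A)$ agree with $(u,A)$ outside a disc $B\Subset B_1$. Since $T$ is a combination of minors and $\curl G=f_1$, integration by parts gives
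\[
\Big|\int_B T\big((\nabla\tilde u+G)'\big)-T\big((\nabla u+G)'\big)\Big|\le C\|f_1\|_{L^\infty}\|\tilde u-u\|_{L^1}.
\]
Moreover $g_j(F\pm G)\le2g_j(F)+2|G|^2$. Minimality in \eqref{joint} therefore makes $(u,A)$ a $C\delta^2$-quasiminimizer.

Fix $\delta$ so small that Theorem \ref{persist} applies. This gives (i) and (iii). It also gives (ii), because $|\nabla w_A|$ is comparable to $|\nabla u+G|$ in $B_1$, and $G$ is bounded.
\end{proof}

\begin{proof}[Proof of Corollary \ref{higher}]
Take $f_1=0$ and $G=0$ above. Then $(\lambda u,A)$ is a local minimizer of $\int Q_A(\nabla u)+\Per(A)$ in $B_1$, which settles the case $N=2$. For $N>2$, extend the pair so that it does not depend on $y\in\R^{N-2}$, and use the quadratic forms $Q_j(\nabla_zu)+|\nabla_yu|^2$. The energy of a compactly supported perturbation is at least the integral over $y$ of the planar energies of its slices. So the extended pair is a local minimizer. The assertions hold on $\{x_0\}\times\R^{N-2}$.
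\end{proof}

\begin{remark}[the relaxed problem]\label{reg}
The quasiconvex envelope of $\min\{Q_1,Q_2\}$ is at least $\delta T$. By \eqref{M} and rank-one convexity, it equals $\delta T$ at every value of $\nabla(\Phi,0,0)$. Hence $(\Phi,0,0)$ is a local minimizer of the relaxed energy. Since $\int_{B_r}|\nabla\Phi|^2=c\,r^{2\alpha}$ with $2\alpha<1$, hypothesis (Reg) fails for the materials $Q_1,Q_2$.
\end{remark}

\section{Glossary of constants}

The constants are chosen in the following order.

\begin{center}
\begin{tabular}{|c|c|l|}\hline
Constant & Dependence & Description\\ \hline
$p$ & arbitrary in $(0,1)\setminus\{1/2\}$ & volume fraction of the blow-up\\
$\kappa,\ \theta$ & $p$ & decay exponent and ratio of radii\\
$\alpha$ & arbitrary in $(0,\kappa]$ & growth exponent of the profile\\
$\bar\e$ & $p,\alpha$ & smallness of the excess\\
$\delta$ & $p,\alpha$ & weight of the null Lagrangian\\
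$\lambda$ & arbitrary in $(1/\delta,\infty)$ & size of the load\\ \hline
\end{tabular}
\end{center}

\end{document}
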